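# Does Sized Typing for CIC Normalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit sized types let a proof assistant check termination and productivity by typing, without changing the programs that users write. For the Calculus of (Co)Inductive Constructions (CIC), strong normalization of such a system has been conjectured since 2006. Existing proofs restrict where sizes occur or make sizes explicit. Chan, Li, and Bowman leave both normalization and consistency open for CIC^∗, the system they implemented in Coq's kernel.

In this paper, we prove both properties for CIC^+, an implicitly sized calculus with impredicative Prop, cumulative universes, mutual (co)inductive families, large and singleton elimination, and untyped conversion with η. It also has polarized subtyping and nesting through type parameters. The two conjectures for CIC^∗ follow, under stated conventions on size binders, freshness, and well-formedness. We work in ZFC with any finite number of inaccessible cardinals.

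The proof pairs each term with a witness in an untyped domain. It needs neither typed reduction, nor a size irrelevance judgement, nor size-annotated fixpoints, the three backward-incompatible changes that had appeared necessary.

## 1 Introduction

A proof assistant that accepts a looping fixpoint can prove anything. Coq rules out such fixpoints by inspecting their syntax, and in doing so it also rejects programs such as this one.

```coq
Fixpoint qsort (l : list nat) : list nat :=
  match l with
  | nil => nil
  | x :: r => qsort (filter (gtb x) r) ++ x :: qsort (filter (leb x) r)
  end.
```

Sized types accept it. If `l` has size $\hat\upsilon$, the successor of $\upsilon$, then `r` has size $\upsilon$. The type of `filter` preserves sizes, so both recursive calls are on smaller lists. In simplified form, the rule is

$$\frac{\Gamma(f:t)\vdash e:t[\upsilon:=\hat\upsilon]\qquad \upsilon\text{ occurs in neither }\Gamma\text{ nor }e}{\Gamma\vdash \mathsf{fix}\ f:=e\ :\ t[\upsilon:=s]}$$

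Here $\upsilon$ appears throughout the derivation but nowhere in the term. This keeps the language compatible with Coq, and it makes a model hard to find. The term $\lambda n{:}\mathsf{Nat}.\,n$ has type $\mathsf{Nat}^s\to\mathsf{Nat}^s$ for every $s$, so it does not determine the domain of a set-theoretic function.

Barthe et al. (2006) introduced this discipline for CIC in the calculus CIC^ and conjectured normalization. Grégoire and Sacchini (2010) and Sacchini (2011) proved it for a fragment CIC^− that bans size variables from function bodies, arguments, branches, and indices. Chan, Li, and Bowman (henceforth CLB) needed to lift those bans to support definitions in Coq. They conjectured strong normalization and consistency for the resulting calculus CIC^∗. Their attempted model required typed reduction, a size irrelevance judgement, and explicitly sized fixpoints, and it covered only predicative W types.

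Must the calculus change before it can be justified? We show that none of these changes is needed. We prove strong normalization, consistency, and canonicity for a calculus CIC^+ (Theorems 4.1–4.3), assuming that there are $n$ inaccessible cardinals for every $n$. A translation then gives both conjectures of CLB (Theorem 4.4), with their rules read according to four conventions in Section 4.2. The proof never uses subject reduction, which fails in CIC^∗ because of cofixpoints.

Section 2 outlines the method and Section 3 defines the calculus. Section 4 states the results, which Section 5 proves. Sections 6 and 7 discuss earlier work and remaining questions. The appendices construct the (co)inductive types and give the translation.

## 2 Overview

### 2.1 Features

| Feature | CIC^ | CIC^− | CIC^∗ | CIC^+ |
|---|---|---|---|---|
| Universe cumulativity | ✗ | ✗ | ✓ | ✓ |
| Impredicative Prop | ✗ | ✗ | ✓ | ✓ |
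| Definitions | ✗ | ✗ | ✓ | by translation |
| Unrestricted size variables | ✓ | ✗ | ✓ | ✓ |
| Parameter polarities | ✓ | ✓ | ✗ | ✓ |
| Nested types | ✓ | ✓ | ✗ | see Definition 3.4 |
| Strong normalization | conjectured | proved | proved here | proved here |

*Table 1. Features of the four calculi. Those of the first three are as reported by CLB.*

### 2.2 Witnesses

A semantic value is a size-erased term paired with a *witness*. Witnesses record which reducibility candidates the types inside a value denote. They form a model of the untyped λ-calculus, so untyped conversion is sound. A fixpoint denotes one least fixed point, defined without reference to its typing derivation. Size irrelevance then comes from the fact that a denotation depends only on the variables that occur in the term.

A witness function can inspect the convertibility class of its argument's term. We use this to select the branch of a case expression. Neutral terms therefore need no special witnesses, even when they prove false equations.

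### 2.3 Ranks

The *rank* of a candidate is the level of the set-theoretic hierarchy above which it ignores witnesses. Propositions have rank 0, a property preserved by arbitrary products. Types in $\mathsf{Type}_i$ have rank below the $i$th inaccessible. Candidates of bounded rank form a complete lattice, in which we build inductive and coinductive types by iteration.

## 3 CIC^+

### 3.1 Syntax

Sizes are $s::=\upsilon\mid\hat s\mid\infty$. Universes $U$ are ordered $\mathsf{Prop}<\mathsf{Type}_0<\mathsf{Type}_1<\cdots$, with $\mathsf{Set}=\mathsf{Type}_0$. Terms are

$$\begin{aligned}e,t,u::={}&x\mid U\mid\Pi x{:}t.\,u\mid\lambda x{:}t^\circ.\,e\mid e\,e\mid I^s\mid c\mid c[\vec p^{\,\circ}]\mid\mathsf{case}_{P^\circ}\,e\ \mathsf{of}\ \langle c\Rightarrow e_c\rangle\\&\mid\mathsf{fix}_m\langle f_k^{n_k}:t_k^\circ:=e_k\rangle\mid\mathsf{cofix}_m\langle f_k:t_k^\circ:=e_k\rangle.\end{aligned}$$

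The form $c[\vec p]$ is a constructor with erased parameters, as in CIC^. The *erasure* $|e|$ deletes all sizes and replaces $c[\vec p]$ by $c\,\vec p$. Erasures are called *bare* terms, and $\Lambda$ is the set of them. Subterms marked $^\circ$ are *annotations*. They are bare, and a term substituted into one is erased first. No term binds a size variable.

A *signature* is a finite list of blocks, each either inductive or coinductive:

$$\langle I\ \Delta_p:\Pi\Delta_I.\,U_I\rangle:=\langle c:\Pi\Delta_c.\,I_c\ \vec x\ \vec t_c\rangle,\qquad\vec x=\mathrm{dom}\,\Delta_p.$$

The telescope $\Delta_c$ refers to each type $J$ of the block through a variable $X_J$. These variables occur nowhere else. We obtain $\Delta_c^s$ by replacing $X_{I_c}$ with $I_c^s$ and every other $X_J$ with $J^\infty$.

A *constructor form* is $c\,\vec p\,\vec a$ or $c[\vec p]\,\vec a$, with exactly its parameters and arguments. A *type-headed* term is $U\,\vec a$, $(\Pi x{:}t.\,u)\,\vec a$, or $I^s\,\vec a$. It is a *type form* if it has the proper number of arguments (none for $U$ and $\Pi$), and is *misapplied* otherwise. These notions and those of the next subsection also apply to bare terms.

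### 3.2 Reduction and Convertibility

Write $q_k$ for the $k$th member of a mutual (co)fixpoint, and $q_k'=e_k[\vec f:=\vec q]$ for its unfolding. Reduction $\rhd$ is the closure of the following rules under all contexts, including annotations.

- (β) $(\lambda x{:}t.\,e)\,a\rhd e[x:=a]$.
- (ι) $\mathsf{case}_P\,e\ \mathsf{of}\ \langle c\Rightarrow e_c\rangle\rhd e_c\,\vec a$, if $e$ is a constructor form with head $c$ and arguments $\vec a$.
- (μ) $q_m\,\vec b\,e\rhd q_m'\,\vec b\,e$, if $q_m$ is a fixpoint, $\vec b$ has length $n_m-1$, and $e$ is a constructor form.
- (ν) $\mathsf{case}_P\,(q_m\,\vec b)\ \mathsf{of}\cdots\rhd\mathsf{case}_P\,(q_m'\,\vec b)\ \mathsf{of}\cdots$, if $q_m$ is a cofixpoint.

Erasure sends each step to a step. Let SN be the set of strongly normalizing bare terms.

*Convertibility* $\approx$ is the least congruence that contains $\rhd$ and identifies:

- $\lambda x{:}t.\,e\,x$ with $e$, when $x$ is not free in $e$;
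- a cofixpoint $q_m$ with $q_m'$;
- $c\,\vec p$ with $c\,\vec r$ and $c[|\vec r|]$, for any two full lists of parameters;
- terms that differ only in annotations.

It is preserved by substitution and erasure.

*Elimination contexts* are

$$E::=\square\mid E\,u\mid\mathsf{case}_P\,E\ \mathsf{of}\cdots\mid\mathsf{fix}_m\langle\cdots\rangle\,b_1\cdots b_{n_m-1}\,E.$$

A term $E[x]$ is *neutral*.

**Lemma 3.1 (Rigidity).** *Neutral terms, constructor forms, and type-headed terms are pairwise inconvertible. Convertible constructor forms have the same constructor and convertible non-parameter arguments. Convertible type-headed terms have the same head symbol, equally many arguments, and convertible components.*

**Proof.** Form the *skeleton* of a term by deleting annotations, replacing $c[\vec p]$ with a constant $\underline c$, and replacing $c$ with $\lambda\vec x.\,\underline c$, one abstraction per parameter. Rewrite skeletons by β, η, ι, μ, and unrestricted unfolding of cofixpoints.

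Convertible terms have convertible skeletons. The converse also holds: inserting Prop for each missing annotation and parameter sends skeleton steps to conversions and recovers the original term up to $\approx$.

The skeleton rules form a left-linear higher-order pattern rewrite system. Its only critical pairs are the two between β and η, and both are trivial. Every left-linear such system with only trivial critical pairs is confluent (van Oostrom and van Raamsdonk, 1994). Neutral skeletons stay neutral under rewriting, and the other two kinds rewrite only inside their components. The claims follow. ∎

A *head step* on bare terms is $E[r]\rightarrowtail E[r']$, where $r\rhd r'$ at the root and all proper subterms of $r$ are in SN.

**Lemma 3.2 (Head expansion).** *If $t\rightarrowtail t'$ and $t'\in\mathrm{SN}$, then $t\in\mathrm{SN}$. A neutral term $E[x]$ is in SN if the side terms of $E$ are.*

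**Proof.** In both $E[r]$ and $E[x]$, no node strictly above the hole is a redex. This gives the second claim. For the first, induct on the sum of the maximal reduction lengths of the side terms of $E$ and the immediate subterms of $r$. A one-step reduct of $t$ other than $t'$ reduces one of these terms. It has a smaller sum, and it has a head step to a reduct of $t'$. ∎

### 3.3 Subtyping and Positivity

Each parameter has a polarity $\circ$, $+$, $-$, or $\oplus$, and indices have polarity $\circ$. A parameter whose polarity is not $\circ$ is *variant*. Its type must be $\Pi\Xi.\,U$, and its *arity* is the length of $\Xi$. A $\oplus$ parameter must have arity 0.

The *profile* of $I$, and of $X_I$, lists the polarities and arities of its arguments. A variant parameter of arity $n$ has the profile of $n$ arguments of polarity $\circ$.

Subtyping is relative to a set $H$ of hypotheses. These have the form $\upsilon\sqsubseteq\upsilon'$, or $h\le h'$ for variables of equal profile. Subsizing $\sqsubseteq$ is the least preorder that contains the size hypotheses, has $s\sqsubseteq\hat s$ and $s\sqsubseteq\infty$, and is preserved by successor. The rules for $t\le_Hu$ are all read modulo $\approx$.

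- (refl) $t\le t$.
- (cumul) $U\le U'$ if $U$ is below $U'$.
- (prod) $\Pi x{:}t.\,u\le\Pi x{:}t'.\,u'$ if $t'\le t$ and $u\le u'$.
- (head) $h\,\vec a\le h'\,\vec b$ for full applications with $\vec a\le\vec b$ along the profile. Either $h\le h'$ is in $H$, or $(h,h')=(I^s,I^r)$, with $s\sqsubseteq r$ for inductive $I$ and $r\sqsubseteq s$ for coinductive $I$.
- (junk) $t\le u$ if both are misapplied.

Along a profile, we require $a_i\approx b_i$ at $\circ$, $a_i\,\vec z\le b_i\,\vec z$ at $+$ and $\oplus$, and the reverse at $-$. The variables $\vec z$ are fresh, and their number is the arity. Rule (junk) accommodates the ill-typed comparisons that CIC^∗ allows. We omit $H$ when it is empty.

**Lemma 3.3 (Transitivity).** *If $t\le u$ and $u\le v$, then $t\le v$.*

**Proof.** Induct on the sum of the heights. If either derivation is (refl), we are done. Otherwise, Lemma 3.1 applied to $u$ shows that both end in the same rule, with convertible middle components. Apply the induction hypothesis to the corresponding premises. ∎

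For fresh $\upsilon'$ and $H=\{\upsilon\sqsubseteq\upsilon'\}$, we write $\upsilon\ \mathsf{pos}\ t$ if $t\le_Ht[\upsilon:=\upsilon']$, and $\upsilon\ \mathsf{neg}\ t$ if $t[\upsilon:=\upsilon']\le_Ht$.

### 3.4 Typing and Well-Formedness

The empty environment is well formed. So is $\Gamma(x:t)$, if $\Gamma\vdash t:U$ and $x$ is fresh. The first four rules below require $\Gamma$ to be well formed.

- (var) $\Gamma\vdash x:t$ if $(x:t)\in\Gamma$.
- (univ) $\Gamma\vdash\mathsf{Prop}:\mathsf{Type}_1$ and $\Gamma\vdash\mathsf{Type}_i:\mathsf{Type}_{i+1}$.
- (ind) $\Gamma\vdash I^s:\Pi\Delta_p\Delta_I.\,U_I$.
- (constr) $\Gamma\vdash c:\Pi\Delta_p\Delta_c^s.\,I_c^{\hat s}\,\vec x\,\vec t_c$.
- (erase) If $\Gamma\vdash c\,\vec p:t$ for a full list of parameters, then $\Gamma\vdash c[|\vec p|]:t$.
- (pi) If $\Gamma\vdash t:U_1$ and $\Gamma(x:t)\vdash u:U_2$, then $\Gamma\vdash\Pi x{:}t.\,u:U_3$. Here $U_3$ is Prop if $U_2$ is, and is $\max(U_1,U_2)$ otherwise.
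- (lam) If $\Gamma\vdash t:U$ and $\Gamma(x:t)\vdash e:u$, then $\Gamma\vdash\lambda x{:}|t|.\,e:\Pi x{:}t.\,u$.
- (app) If $\Gamma\vdash e:\Pi x{:}t.\,u$ and $\Gamma\vdash a:t$, then $\Gamma\vdash e\,a:u[x:=a]$.
- (conv) If $\Gamma\vdash e:t$, $\Gamma\vdash u:U$, and $t\le u$, then $\Gamma\vdash e:u$.

In rule (case), $[\vec p]$ instantiates the parameters and $c$ ranges over the constructors of $I$:

$$\frac{\begin{gathered}\Gamma\vdash e:I^{\hat s}\,\vec p\,\vec a\qquad\Gamma\vdash P:\Pi\Delta_I[\vec p].\,I^{\hat s}\,\vec p\ \mathrm{dom}\,\Delta_I\to U\\\Gamma\vdash e_c:\Pi\Delta_c^s[\vec p].\,P\ \vec t_c[\vec p]\ (c\,\vec p\ \mathrm{dom}\,\Delta_c)\end{gathered}}{\Gamma\vdash\mathsf{case}_{|P|}\,e\ \mathsf{of}\ \langle c\Rightarrow e_c\rangle:P\,\vec a\,e}$$

It requires that $U_I\ne\mathsf{Prop}$, or $U=\mathsf{Prop}$, or $I$ is a *singleton*. A singleton has at most one constructor, and every type in its $\Delta_c$ has type Prop.

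Rules (fix) and (cofix) share the form

$$\frac{\text{for each }k:\quad\Gamma\vdash t_k:U_k\qquad\Gamma\overline{(f_j:t_j)}\vdash e_k:t_k[\upsilon_k:=\hat\upsilon_k]}{\Gamma\vdash q_m:t_m[\vec\upsilon:=\vec s]}$$

where $q_m$ has bodies $e_k$ and annotations $|t_k|$. The *recursion variables* $\upsilon_k$ need not be distinct. They must not occur in $\Gamma$ or in any body. The remaining conditions are:

- (fix) $t_k\approx\Pi\Delta_k.\,\Pi x{:}I_k^{\upsilon_k}\vec a_k.\,u_k$, where $I_k$ is inductive, $\Delta_k$ has length $n_k-1$, $\upsilon_k$ does not occur in $\Delta_k$ or $\vec a_k$, and $\upsilon_k\ \mathsf{pos}\ u_k$.
- (cofix) $t_k\approx\Pi\Delta_k.\,I_k^{\upsilon_k}\vec a_k$, where $I_k$ is coinductive, $\upsilon_k$ does not occur in $\vec a_k$, and $\upsilon_k\ \mathsf{neg}\ T$ for every type $T$ in $\Delta_k$.

Type names displayed in these last three rules are fully applied.

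To describe the permitted nesting, call a variable *inert* if it is a non-$\oplus$ parameter, or is bound after the parameters with an inert type. A term is inert if all its free variables are. In its environment, a type $S$ is *$U$-strict* in the following cases.

- (a) $S$ has type Prop, or is a $\oplus$ parameter.
- (b) $S$ is inert and has type $U$.
- (c) $S=\Pi y{:}T.\,S_1$, where $T$ is inert and has type $U$, and $S_1$ is $U$-strict.
- (d) $S$ is a full application of $J^\infty$ or $X_J$, with $\mathsf{Prop}\ne U_J\le U$. Its $\oplus$ parameters are $U$-strict and its other parameters are inert.

**Definition 3.4 (Well-formed signatures).** Every block must be free of size variables and satisfy the following conditions over the earlier blocks. Here $\Gamma_X$ declares each $X_J:\Pi\Delta_p\Delta_J.\,U_J$.

- (W1) The environments $\Delta_p\Delta_I$ and $\Gamma_X\Delta_p\Delta_c$ are well formed. In the latter, $\vec t_c$ is a well-typed instance of $\Delta_{I_c}$.
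- (W2) Let priming rename all $X_J$ and all variant parameters to fresh copies. Let $H$ contain $X_J\le X_J'$, $x\le x'$ for $+$ and $\oplus$ parameters, and $x'\le x$ for $-$ parameters. Then $T\le_HT'$ for every type $T$ in any $\Delta_I$ or $\Delta_c$, and $\vec t_c\approx\vec t_c'$.
- (W3) If $U_I\ne\mathsf{Prop}$, the type of each $\oplus$ parameter is a universe at most $U_I$. Moreover, for each constructor $c$ of $I$, every type in $\Delta_c$ has type $U_I$ and is $U_I$-strict.

In an ordinary strictly positive block, each argument type is inert or has the form $\Pi\Xi.\,X_J\,\vec b$ with $\Xi$ and $\vec b$ inert. Then (W2) holds with all polarities $\circ$, and (W3) is the usual universe constraint. Rose trees, with argument type $\mathsf{List}^\infty X$, are well formed once the parameter of List has polarity $\oplus$.

## 4 Metatheoretical Results

Throughout, the signature is well formed. We work in ZFC and assume that for every $n$ there are $n$ strongly inaccessible cardinals.

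### 4.1 Strong Normalization and Logical Consistency

**Theorem 4.1 (Strong Normalization).** *If $\Gamma\vdash e:t$ in CIC^+, then neither $e$ nor $|e|$ has an infinite reduction sequence.*

**Theorem 4.2 (Logical Consistency).** *No term of CIC^+ has type $\Pi p{:}\mathsf{Prop}.\,p$ in the empty environment.*

**Theorem 4.3 (Canonicity).** *Suppose $\vdash e:I^s\,\vec p\,\vec a$, with $I$ fully applied. If $I$ is inductive, then $|e|$ reduces to a constructor form of $I$. If $I$ is coinductive and $s=\infty$, the same holds when cofixpoints at the head may also be unfolded.*

### 4.2 The Conjectures for CIC^∗

We read the rules of CLB with the following conventions.

- (R1) A definition binds a fixed list of size variables, up to renaming, and each use $x^\rho$ instantiates that list. Any other size variables in it are free. Substitution avoids capturing size variables.
- (R2) The recursion variables of a (co)fixpoint are not free in any of its bodies or in either environment. The printed rule mentions only the corresponding body and the local environment.
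- (R3) The signature satisfies Definition 3.4 for some choice of polarities. In particular, it is closed and obeys the universe constraint.
- (R4) Constructors in ι and μ, and type names in the rules for case expressions and (co)fixpoints, are fully applied. The annotation of a let expression is checked to be a type, as it is in CLB's inference algorithm.

**Theorem 4.4 (Normalization and Consistency of CIC^∗).** *Under (R1)–(R4), every well-typed term of CIC^∗ is strongly normalizing for βζδΔιμν-reduction. No term has type $\Pi p{:}\mathsf{Prop}.\,p$ in the empty environments.*

The proof is in Appendix B. The polarities in (R3) need only exist, and the type checker may ignore them. The theorem therefore covers nested types such as rose trees, although nesting breaks subject reduction in CIC^∗.

Some convention like (R1) is necessary. Suppose a definition bound whichever size variables it contained at the moment of reduction, and consider

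$$M=(\lambda z{:}\mathsf{Set}.\ \mathsf{let}\ y:\mathsf{Set}:=z\ \mathsf{in}\ y^{\{\upsilon\mapsto\hat\upsilon\}})\ \mathsf{Nat}^\upsilon.$$

Unfolding $y$ first leads to $\mathsf{Nat}^\upsilon$, while contracting the β-redex first leads to $\mathsf{Nat}^{\hat\upsilon}$. Thus $\mathsf{Nat}^{\hat\upsilon}\le M\le\mathsf{Nat}^\upsilon$, and $\mathsf{fix}\ f:=\lambda n.\,f\,n$ would map naturals to proofs of falsehood.

## 5 The Model

Fix a derivation and a number $N$ larger than every universe index in it and in the well-formedness derivation of the signature. Choose inaccessibles $\kappa_0<\cdots<\kappa_N=\kappa$, with $N\ge1$. Put $\kappa_{\mathsf{Prop}}=1$ and $\kappa_{\mathsf{Type}_i}=\kappa_i$.

We write $V_\theta$ for the cumulative hierarchy, with $\theta$ ranging over ordinals below $\kappa$. Bare terms are coded by hereditarily finite sets, so each convertibility class $[t]$ lies in $V_{\omega+1}$.

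### 5.1 Witnesses

We define *tokens*, a coherence relation $\frown$, and a preorder $\le$ by simultaneous recursion on set-theoretic rank. A token is a pair

$$\tau=\big((K_i,Z_i)_{i<\omega},\ o\big)\in V_\kappa,$$

where each $K_i$ is a convertibility class, each $Z_i$ is a set of pairwise coherent tokens, and $o$ is any set. It describes a stream of arguments and an output.

Let ${\downarrow}Z$ denote downward closure, and let $Z\frown Z'$ mean elementwise coherence. Then:

- $\tau\frown\tau'$ unless $o\ne o'$ and, for all $i$, $K_i=K_i'$ and $Z_i\frown Z_i'$;
- $\tau\le\tau'$ iff $o=o'$ and, for all $i$, $K_i=K_i'$ and $Z_i'\subseteq{\downarrow}Z_i$.

Induction on rank shows that $\le$ is a preorder, that $\frown$ is reflexive and symmetric, and that $\tau\le\tau'\frown\tau''$ implies $\tau\frown\tau''$. Write $(K,Z)::\tau$ for the result of prefixing a pair to the stream of $\tau$. Every token has this form uniquely.

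A *witness* is a downward closed set of pairwise coherent tokens. The set $D$ of witnesses contains $\emptyset$ and is closed under directed unions. A *value* is an element of $\mathrm{Val}=\Lambda\times D$. Define

$$(t,d)\sqsubseteq(t',d')\iff t\approx t'\text{ and }d\subseteq d'.$$

The *truncation* of a witness is $d{\restriction}\theta={\downarrow}(d\cap V_\theta)$. We truncate a value by truncating its witness. Both notions extend pointwise to tuples.

A map $F$ from finite or countable tuples of values to $D$ is *continuous* if it is monotone and $F(\vec v)=\bigcup_\theta F(\vec v{\restriction}\theta)$. A map into Val is continuous if its witness part is, and its term part depends only on the input terms and respects $\approx$.

Application and abstraction are

$$\begin{aligned}d\cdot(u,g)&=\{\tau\mid([u],Z)::\tau\in d\text{ for some }Z\subseteq g\},\\\mathrm{Lam}\,F&=\{([u],Z)::\tau\mid\tau\in F(u,{\downarrow}Z)\}.\end{aligned}$$

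On values, $(t,d)\cdot(u,g)=(t\,u,\ d\cdot(u,g))$.

**Lemma 5.1 (Witnesses).**

1. *Application is well defined and continuous.*
2. *For continuous $F$, we have $\mathrm{Lam}\,F\in D$ and $(\mathrm{Lam}\,F)\cdot v=F(v)$. Also $\mathrm{Lam}(v\mapsto d\cdot v)=d$.*
3. *Continuous maps are closed under composition, Lam in one argument, and least fixed points in finitely many witness arguments.*
4. *If $\theta>\max(\omega,\theta_0)$ is a limit, then $(d\cdot(v{\restriction}\theta_0)){\restriction}\theta\subseteq(d{\restriction}\theta)\cdot v$.*

**Proof.**

1. Subsets $Z,Z'$ of $g$ are coherent with each other, so coherence of $([u],Z)::\tau$ and $([u],Z')::\tau'$ gives $\tau\frown\tau'$. Prefixing is monotone in $\tau$, which gives downward closure. Each output token depends on one token of $d$ and one set $Z\in V_\kappa$, which gives continuity.

2. Monotonicity of $F$ makes $\mathrm{Lam}\,F$ downward closed. Two of its tokens are coherent if their first classes differ or their first sets are incoherent. Otherwise both tails lie in $F(u,{\downarrow}(Z\cup Z'))$, so they are again coherent. The first equation is continuity of $F$. The second holds because $(K,Z)::\tau\le(K,Z')::\tau$ whenever $Z'\subseteq{\downarrow}Z$.

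3. The set $F(\vec v)\cap V_\theta$ has fewer than $\kappa$ elements. By regularity it lies in a single $F(\vec v{\restriction}\theta')$, which gives composition. Closure under Lam is immediate from its definition. Least fixed points are reached by transfinite iteration from $\emptyset$, and increasing unions of continuous maps are continuous.

4. Let $v=(u,g)$, and let $\tau\in V_\theta$ lie in $d\cdot(v{\restriction}\theta_0)$. By downward closure, $([u],g\cap V_{\theta_0})::\tau\in d$. Its set-theoretic rank exceeds those of its parts by a finite amount, so it lies in $V_\theta$. ∎

Fix pairwise inconvertible terms $z_1,z_2,\dots$, which exist by Lemma 3.1. Let $\mathrm{tup}(d_1,\dots,d_n)$ be Lam of the map sending $(u,g)$ to $d_l$ if $u\approx z_l$ with $l\le n$, and to $\emptyset$ otherwise. Put $\pi_ld=d\cdot(z_l,\emptyset)$. By Lemma 5.1(2),

$$\pi_l\,\mathrm{tup}(\vec d)=d_l,\qquad\mathrm{tup}(\pi_1d,\dots,\pi_nd)\subseteq d.$$

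### 5.2 Candidates

**Definition 5.2.** A *candidate* is a set $A\subseteq\mathrm{Val}$ such that:

- (C1) if $(t,d)\in A$, then $t\in\mathrm{SN}$;
- (C2) if $t\in\mathrm{SN}$ is neutral, then $(t,d)\in A$ for all $d$;
- (C3) if $t\rightarrowtail t'$ and $(t',d)\in A$, then $(t,d)\in A$;
- (C4) if $(t,d)\in A$ and $d\subseteq d'$, then $(t,d')\in A$;
- (C5) for some $\theta$, every $v\in A$ has $v{\restriction}\theta\in A$.

The least such $\theta$ is the *rank* $\mathrm{rk}\,A$. By (C4), every larger $\theta$ also works. Rank 0 means that membership ignores the witness.

The largest candidate is $\mathcal N=\mathrm{SN}\times D$. The smallest, $\mathcal B$, consists of the values whose term reaches a neutral term in SN by head steps. Both have rank 0.

A function on a set of values or tuples is *flat* if it agrees on any two elements related by $\sqsubseteq$. For a flat family $B$ of candidates on a candidate $A$, put

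$$\Pi(A,B)=\{w\mid w\cdot v\in B(v)\text{ for all }v\in A\}.$$

**Lemma 5.3 (Products).** *$\Pi(A,B)$ is a candidate. Let $\theta$ be either 0 or a limit above $\max(\omega,\mathrm{rk}\,A)$. If every $B(v)$ has rank at most $\theta$, so does $\Pi(A,B)$. If $A$ and every $B(v)$ have rank below $\kappa_i$, so does $\Pi(A,B)$.*

**Proof.** For (C1), apply $w$ to $(x,\emptyset)\in A$. Conditions (C2)–(C4) are inherited from $B$.

Let $\theta_0=\mathrm{rk}\,A$, $w\in\Pi(A,B)$, and $v\in A$. Flatness gives $w\cdot(v{\restriction}\theta_0)\in B(v)$. Its truncation at $\theta$ is also in $B(v)$. Lemma 5.1(4), whose inclusion is trivial for $\theta=0$, and (C4) give $(w{\restriction}\theta)\cdot v\in B(v)$.

If $\theta_0<\kappa_i$, there are fewer than $\kappa_i$ values $v{\restriction}\theta_0$, and hence fewer than $\kappa_i$ candidates $B(v)$. Regularity gives the last claim. Its instance $i=N$ is (C5). ∎

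A candidate $A$ of rank $\theta$ is determined by

$$o_A=\big(\theta,\ \{(t,d\cap V_\theta)\mid(t,d)\in A\}\big).$$

Let $\ulcorner A\urcorner$ be the token with output $o_A$ and constant stream $([\mathsf{Prop}],\emptyset)$, and let $\mathrm{code}\,A={\downarrow}\{\ulcorner A\urcorner\}$. Distinct tokens of this form are incoherent, so a witness contains at most one. Define

$$\mathrm{El}(t,d)=\begin{cases}\mathcal N&\text{if }t\text{ is not convertible to a type form},\\A&\text{if it is, and }\ulcorner A\urcorner\in d,\\\text{undefined}&\text{otherwise.}\end{cases}$$

If $\mathrm{El}(v)$ is defined, then it equals $\mathrm{El}(w)$ for all $w\sqsupseteq v$, and it equals $\mathrm{El}(v{\restriction}\theta)$ for some $\theta$.

For $U<\mathsf{Type}_N$, let

$$\mathcal U_U=\{v\in\mathcal N\mid\mathrm{El}(v)\text{ is defined and has rank below }\kappa_U\}.$$

Lemmas 3.1 and 3.2 give (C1)–(C4). Since $\mathrm{rk}\,A<\kappa_i$ implies $\ulcorner A\urcorner\in V_{\kappa_i}$, we have $\mathrm{rk}\,\mathcal U_{\mathsf{Type}_i}\le\kappa_i$ and $\mathrm{rk}\,\mathcal U_{\mathsf{Prop}}\le\kappa_0$.

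### 5.3 Terms

Let $\Omega$ be a cardinal larger than the number of partial functions from finite tuples of values to sets of values. A *valuation* $\gamma$ sends term variables to values and size variables to ordinals at most $\Omega$. We interpret $\infty$ as $\Omega$ and successor as $\hat\alpha=\min(\alpha+1,\Omega)$.

Assume given witnesses $\mathbf I^\alpha$ for all $I$ and all $\alpha\le\Omega$. We define

$$[\![e]\!]_\gamma=(|e|\gamma,\ \mathsf w(e)_\gamma),\qquad\mathcal T(t)_\gamma=\mathrm{El}\,[\![t]\!]_\gamma,$$

where $|e|\gamma$ substitutes the term parts of $\gamma$. The witness is defined by recursion on $e$.

- $\mathsf w(x)_\gamma$ is the witness of $\gamma(x)$.
- $\mathsf w(U)_\gamma=\mathrm{code}\,\mathcal U_U$, or $\emptyset$ if $U\ge\mathsf{Type}_N$.
- $\mathsf w(I^s)_\gamma=\mathbf I^{[\![s]\!]_\gamma}$.
- $\mathsf w(\lambda x{:}t.\,e)_\gamma=\mathrm{Lam}(v\mapsto\mathsf w(e)_{\gamma[x:=v]})$ and $\mathsf w(e\,a)_\gamma=\mathsf w(e)_\gamma\cdot[\![a]\!]_\gamma$.
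- $\mathsf w(\Pi x{:}t.\,u)_\gamma=\mathrm{code}\,\Pi(A,B)$, if $A=\mathcal T(t)_\gamma$ is defined and $B(v)=\mathcal T(u)_{\gamma[x:=v]}$ is defined for all $v\in A$. Otherwise it is $\emptyset$.
- $\mathsf w(c[\vec p])_\gamma$ is the iterated Lam sending the arguments $(u_l,d_l)_l$ to $\mathrm{tup}(\vec d)$. The witness of $c$ first discards its parameters and then does the same.
- For a case expression, let the target have value $(t,d)$. If $t$ is convertible to a constructor form $c\,\vec r\,u_1\cdots u_n$ that has a branch, the witness is $\mathsf w(e_c)_\gamma\cdot(u_1,\pi_1d)\cdots(u_n,\pi_nd)$. Otherwise it is $\emptyset$.
- The witnesses of a mutual (co)fixpoint $\vec q$ are the least solution of $d_k=\mathsf w(e_k)_{\gamma'}$, where $\gamma'$ extends $\gamma$ by $f_j\mapsto(|q_j|\gamma,d_j)$.

**Lemma 5.4 (Interpretation).**

1. *$[\![e]\!]_\gamma$ is well defined and continuous in the term variables. It depends only on the free term and size variables of $e$.*
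2. *$[\![e[x:=a]]\!]_\gamma=[\![e]\!]_{\gamma[x:=[\![a]\!]_\gamma]}$, and likewise for sizes.*
3. *A (co)fixpoint and its unfolding have the same witness.*
4. *If $e\approx e'$, their values have convertible terms and equal witnesses.*

**Proof.** Parts 1 and 2 are by induction on $e$, using Lemma 5.1. The case clause is unambiguous by Lemma 3.1, and its choice of branch is unaffected by truncation.

Only the continuity of the product clause needs more. The family $B$ is flat by the induction hypothesis. Enlarging $\gamma$ preserves $A$ and each $B(v)$, so the clause is monotone. If it succeeds at $\gamma$, then $A$ and each $B(v{\restriction}\mathrm{rk}\,A)$ are defined at some truncation of $\gamma$. These are fewer than $\kappa$ conditions, so one truncation serves for all of them, and by monotonicity for every $B(v)$.

Part 3 follows from part 2 and the fixed point equation.

For part 4, induct on the conversion, for all $\gamma$ at once. Each clause uses subterms only through their witnesses and convertibility classes, and never uses the witness of an annotation. This gives congruence and irrelevance of annotations. Lemma 5.1(2) gives β and η, and the projection equation gives ι. Part 3 gives the unfolding rules. Constructor witnesses ignore parameters by definition. ∎

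For a telescope $\Delta$, let $[\![\Delta]\!]_\gamma$ be the set of tuples $\vec v$ in which each $v_l$ belongs to the candidate of the $l$th type, evaluated at $\gamma$ and the preceding values. We say that $\Delta$ is *defined at* $\gamma$ if each type has a candidate at all such preceding values.

Thus $\mathcal T(\Pi\Delta.\,u)_\gamma$ is defined exactly when $\Delta$ is defined at $\gamma$ and $\mathcal T(u)$ is defined throughout $[\![\Delta]\!]_\gamma$. It then consists of the $w$ with $w\cdot\vec v\in\mathcal T(u)_{\gamma[\vec v]}$ for all $\vec v\in[\![\Delta]\!]_\gamma$.

Lemma 5.4(1) and induction along the telescope give two facts that we use repeatedly.

- (M1) A type or telescope defined at $\gamma$ is defined, with the same meaning, at every $\gamma'\sqsupseteq\gamma$ with the same sizes.
- (M2) Suppose $\Delta$ is defined at $\gamma$ and $\vec v\in[\![\Delta]\!]_\gamma$. We may enlarge witnesses in $\vec v$, or truncate entries at or above the ranks of their candidates. The result stays in $[\![\Delta]\!]_\gamma$, and the candidates are unchanged.

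### 5.4 (Co)Inductive Types

Let $\mathrm{Arg}_I$ be the upward closure of $[\![\Delta_p\Delta_I]\!]$ under $\sqsubseteq$, and let $\mathrm{Idx}_I(\vec p)=\{\vec a\mid(\vec p,\vec a)\in\mathrm{Arg}_I\}$. Suppose $\Delta_p\Delta_I$ is defined and $\vec p$ lies above a tuple of $[\![\Delta_p]\!]$. Then $\mathrm{Idx}_I(\vec p)$ is the upward closure of $[\![\Delta_I]\!]_{\vec p}$, by (M1).

Write $\sim$ for the equivalence relation generated by $\sqsubseteq$ within $\mathrm{Idx}_I(\vec p)$. It serves as equality of indices, since every flat function respects it.

For inductive $I$, let $\leadsto$ be $\rightarrowtail$. For coinductive $I$, also allow $q_m\,\vec b\leadsto q_m'\,\vec b$ when $q_m$ is a cofixpoint and $q_m\,\vec b\in\mathrm{SN}$. If $t\leadsto^*t'\in\mathrm{SN}$, then $t\in\mathrm{SN}$ and $t\approx t'$. Moreover, a case expression on $t$ reaches the same case expression on $t'$ by head steps, provided its motive and branches are in SN.

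We write $\Delta_c^\alpha$ for $\Delta_c^\upsilon$ evaluated with $\upsilon\mapsto\alpha$.

**Definition 5.5 (Adequacy).** The witnesses $\mathbf I^\alpha$ are *adequate* if there are flat families $R_I^\alpha$ on $\mathrm{Arg}_I$, of candidates of rank below $\kappa_{U_I}$, with the following properties.

- (A0) On tuples of full length, $\mathbf I^\alpha\cdot\vec w$ is $\mathrm{code}\,R_I^\alpha(\vec w)$ if $\vec w\in\mathrm{Arg}_I$, and is $\emptyset$ otherwise.
- (A1) The telescopes $\Delta_p\Delta_I$ and $\Delta_p\Delta_c^\alpha$ are defined. On the latter, $[\![\vec t_c]\!]_{\vec p,\vec v}\in\mathrm{Idx}_{I_c}(\vec p)$. For a singleton, the types in $\Delta_c^\alpha$ have rank 0.
- (A2) $R_I^\alpha(\vec w)\subseteq R_I^\alpha(\vec w')$ whenever $\vec w\preceq\vec w'$ along the profile of $I$, as defined below.
- (A3) Pointwise, $R_I^\alpha=\mathcal B\cup\bigcup_{\beta<\alpha}R_I^{\beta+1}$ for inductive $I$, and $R_I^\alpha=\mathcal N\cap\bigcap_{\beta<\alpha}R_I^{\beta+1}$ for coinductive $I$.
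- (A4) $(t,d)\in R_I^{\hat\alpha}(\vec p,\vec a)$ iff $t\leadsto^*t'\in\mathrm{SN}$, where either $t'$ is neutral, or $t'$ is a constructor form $c\,\vec r\,\vec u$ of $I$ and there are witnesses $d_l$ such that
$$\vec v=(u_l,d_l)_l\in[\![\Delta_c^\alpha]\!]_{\vec p}\quad\text{and}\quad[\![\vec t_c]\!]_{\vec p,\vec v}\sim\vec a.$$
Unless $U_I=\mathsf{Prop}$, we also require $d_l=\pi_ld$.

Here $v\preceq w$ means that $\mathrm{El}(v)\subseteq\mathrm{El}(w)$ whenever both are defined. Along a profile, we require $w_i\sqsubseteq w_i'\sqsubseteq w_i$ at $\circ$. At $+$ or $\oplus$ with arity $n$, we require $w_i\cdot\vec a\preceq w_i'\cdot\vec a$ for all $\vec a\in\mathrm{Val}^n$. At $-$ we require the reverse.

**Theorem 5.6 (Adequacy).** *Every well-formed signature has adequate witnesses.*

Appendix A proves this one block at a time, applying the next two results only to earlier blocks.

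### 5.5 Soundness

Assume that the witnesses are adequate. A valuation *validates* $H$ if it satisfies the size hypotheses and, for each $h\le h'$ in $H$, we have $\gamma(h)\cdot\vec v\preceq\gamma(h')\cdot\vec w$ whenever $\vec v\preceq\vec w$ along the profile.

**Lemma 5.7 (Soundness of subtyping).** *If $t\le_Hu$ and $\gamma$ validates $H$, then $[\![t]\!]_\gamma\preceq[\![u]\!]_\gamma$.*

**Proof.** Induct on the derivation. Lemma 5.4(4) accounts for conversion. Rules (refl) and (cumul) are immediate, and in (junk) both sides denote $\mathcal N$.

In (prod), suppose both products are defined. The induction hypotheses give $A'\subseteq A$, and $B(v)\subseteq B'(v)$ for $v\in A'$. Hence $\Pi(A,B)\subseteq\Pi(A',B')$.

In (head), the induction hypotheses at all values of the fresh variables relate the arguments along the profile. Conclude by validity of $H$, or by (A0), (A2), and the monotonicity in $\alpha$ given by (A3). ∎

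In particular, if $\upsilon\ \mathsf{pos}\ t$, then $\mathcal T(t)$ increases with $\upsilon$ wherever it is defined. If $\upsilon\ \mathsf{neg}\ t$, it decreases.

Write $\gamma\vDash\Gamma$ if, for every $(x:t)\in\Gamma$, the candidate $\mathcal T(t)_\gamma$ is defined and contains $\gamma(x)$.

**Theorem 5.8 (Soundness).** *Suppose $\Gamma\vdash e:t$ using universes below $\mathsf{Type}_N$, and $\gamma\vDash\Gamma$. Then $\mathcal T(t)_\gamma$ is defined and contains $[\![e]\!]_\gamma$.*

**Proof.** Induct on the derivation, for all $\gamma$. The induction hypotheses and (C1) put the instantiated immediate subterms of $e$ in SN. For a subterm under a binder $x$, use the value $(x,\emptyset)$, which belongs to every candidate.

**Basic rules.** Rule (var) is immediate. Rules (univ) and (pi) follow from the rank bounds of Section 5.2. Rule (lam) follows from Lemma 5.1(2) and (C3), rule (app) from Lemma 5.4(2), and rule (conv) from Lemma 5.7. Rules (ind) and (constr) follow from (A0), (A1), and (A4). In (erase), the two terms have the same value.

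**Rule (case).** Let $\alpha=[\![s]\!]_\gamma$, let $v=(t,d)$ be the value of the target, and write $\vec p,\vec a$ also for their values. The first premise gives $(\vec p,\vec a)\in\mathrm{Arg}_I$ and $v\in R_I^{\hat\alpha}(\vec p,\vec a)$.

By the second premise and monotonicity,

$$G(\vec b,w)=\mathrm{El}([\![P]\!]_\gamma\cdot\vec b\cdot w)$$

is defined and has rank below $\kappa_U$ for all $\vec b\in\mathrm{Idx}_I(\vec p)$ and $w\in R_I^{\hat\alpha}(\vec p,\vec b)$. This function is flat. We must show that the value of the case expression belongs to $C=G(\vec a,v)$.

Take $t'$ from (A4). If $t'$ is neutral, (C2) and (C3) finish the argument. Otherwise take $c$, $\vec u$, $\vec d$, and $\vec v$ from (A4).

If $I$ is a singleton, we may assume $d_l=\pi_ld$. Indeed, by (A1) and (M2) we can truncate $\vec v$ at 0 and then enlarge its witnesses. Both operations preserve the $\sim$-class of $[\![\vec t_c]\!]_{\vec p,\vec v}$.

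Put $\vec b=[\![\vec t_c]\!]_{\vec p,\vec v}$ and $w=(t',\mathrm{tup}(\vec d))$. By (A4) and flatness, $w\in R_I^{\hat\alpha}(\vec p,\vec b)=R_I^{\hat\alpha}(\vec p,\vec a)$. The value $[\![c]\!]\cdot\vec p\cdot\vec v$ has the same witness as $w$ and a convertible term. The premise for the branch therefore gives

$$[\![e_c]\!]_\gamma\cdot\vec v\in G(\vec b,w)=G(\vec a,w).$$

This candidate is $C$. If $U_I\ne\mathsf{Prop}$, the reason is that $w\sqsubseteq v$. If $U_I=\mathsf{Prop}$, both $w$ and $v$ lie above $(t,\emptyset)\in R_I^{\hat\alpha}(\vec p,\vec a)$.

The term of the case expression reaches $(|e_c|\gamma)\,\vec u$ by head steps. When $d_l=\pi_ld$, its witness is that of $[\![e_c]\!]_\gamma\cdot\vec v$. In the only remaining situation $U=\mathsf{Prop}$, so $C$ ignores witnesses. In both situations (C3) concludes.

**Rules (fix) and (cofix).** Let $\alpha$ now range over assignments of ordinals at most $\Omega$ to the recursion variables, and let $\gamma_\alpha$ be $\gamma$ updated by $\alpha$. These variables do not occur in $\Gamma$, so $\gamma_\alpha\vDash\Gamma$. Hence $T_k(\alpha)=\mathcal T(t_k)_{\gamma_\alpha}$ is always defined.

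They do not occur in the bodies either, so the values

$$Q_k=[\![q_k]\!]_{\gamma_\alpha},\qquad Q_k'=[\![e_k]\!]_{\gamma_\alpha[\vec f:=\vec Q]}$$

are independent of $\alpha$. They have equal witnesses, and the term of $Q_k$ is in SN.

We prove $Q_k\in T_k(\alpha)$ for all $k$ by induction on $\alpha$ in the pointwise order, which is well founded. The conclusion of the rule is then an instance.

Fix $k$, and write $\alpha[\beta]$ for $\alpha[\upsilon_k:=\beta]$. For $\beta<\alpha(\upsilon_k)$, the inner induction hypothesis puts every $Q_j$ in $T_j(\alpha[\beta])$. The premise for $e_k$ then gives

$$Q_k'\in T_k(\alpha[\beta+1]).\tag{1}$$

Let $\vec w\in[\![\Delta_k]\!]_{\gamma_\alpha}$, and let $\vec a$ be the value of $\vec a_k$ at $\gamma_\alpha[\vec w]$. It does not depend on $\alpha(\upsilon_k)$.

*For (fix)*, take $v=(t,d)\in R_{I_k}^{\alpha(\upsilon_k)}(\vec a)$. We need $Q_k\cdot\vec w\cdot v\in C$, where $C=\mathcal T(u_k)_{\gamma_\alpha[\vec w,v]}$. If $t$ reaches a neutral term in SN by head steps, so does the whole application, and we are done.

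Otherwise, (A3) and (A4) give some $\beta<\alpha(\upsilon_k)$ and a constructor form $t'$ with $t\rightarrowtail^*t'$ and $v'=(t',d)\in R_{I_k}^{\beta+1}(\vec a)$. Since $\Delta_k$ does not mention $\upsilon_k$, (1) and positivity yield

$$Q_k'\cdot\vec w\cdot v'\in\mathcal T(u_k)_{\gamma_{\alpha[\beta+1]}[\vec w,v']}\subseteq\mathcal T(u_k)_{\gamma_\alpha[\vec w,v']}=C.$$

The value $Q_k\cdot\vec w\cdot v$ has the same witness, and its term reaches this one by head steps ending in μ. Apply (C3).

*For (cofix)*, the value $Q_k\cdot\vec w$ lies in $\mathcal N$, because an applied cofixpoint is not a redex. Let $\beta<\alpha(\upsilon_k)$. Negativity, applied along the telescope, gives $\vec w\in[\![\Delta_k]\!]_{\gamma_{\alpha[\beta+1]}}$. By (1), $Q_k'\cdot\vec w\in R_{I_k}^{\beta+1}(\vec a)$.

The value $Q_k\cdot\vec w$ has the same witness, and its term reaches this one by $\leadsto$. By (A4) it also lies in $R_{I_k}^{\beta+1}(\vec a)$. As $\beta$ was arbitrary, (A3) concludes. ∎

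**Proof of Theorems 4.1–4.3.** Take adequate witnesses from Theorem 5.6. Let $\gamma(x)=(x,\emptyset)$, with arbitrary sizes. The environment of a derivable judgement is well formed, so induction along it, using Theorem 5.8 and (C2), gives $\gamma\vDash\Gamma$. Theorem 5.8 and (C1) now give $|e|\in\mathrm{SN}$. Erasure preserves steps, so $e$ is strongly normalizing too.

For consistency, the value $(\mathsf{Prop},\mathrm{code}\,\mathcal B)$ belongs to $\mathcal U_{\mathsf{Prop}}$ and decodes to $\mathcal B$. If $\vdash e:\Pi p{:}\mathsf{Prop}.\,p$, then the closed term $|e|\ \mathsf{Prop}$ reduces to a neutral term. This is impossible, since neutral terms have a free variable.

Canonicity follows from (A3) and (A4), with the neutral alternative excluded in the same way. ∎

## 6 Related Work

### 6.1 Normalization with Sized Types

Sized types go back to Hughes et al. (1996). Our typing rules combine those of Barthe et al. (2006) and CLB, whose treatment of cofixpoints follows Sacchini (2013). The closest normalization theorems are those of Grégoire and Sacchini (2010) and Sacchini (2011), which restrict the occurrences of sizes. Blanqui (2004) treats size annotations in the Calculus of Constructions with rewriting, without a universe hierarchy.

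Barras (2012) models sized recursion using a separate irrelevance judgement. CLB report that Li and Barras completed a normalization proof along these lines for their explicitly sized variant with typed reduction and W types. Abel et al. (2017) prove normalization for explicit size quantification over naturals. Laarakker et al. (2026) prove consistency of a theory that encodes (co)inductive types through parametric size quantifiers. These systems bind sizes in terms, whereas a recursion variable here occurs only in the derivation.

### 6.2 Sources of the Model

The closest semantic work is by Miquel (2000, 2001). He interprets impredicative calculi with universes in a large untyped domain built from coherence spaces and inaccessibles, and proves normalization of the Implicit Calculus of Constructions. We take from him the idea of placing types inside such a domain. Related untyped models are due to Howe (1991) and to Berline and Grue (1997).

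Tokens with argument streams follow the continuation semantics of Streicher and Reus (1998). The treatment of Prop is a version of Aczel's (1999) trace encoding. Pairing terms with semantic data is familiar from Altenkirch (1993) and Coquand (2023), and Werner (1994) lets interpretations depend on terms. Coquand and Spiwack (2007) use domains for normalization, while Carneiro et al. (2026) use them for injectivity of type constructors.

What we add is a domain whose functions inspect convertibility classes, together with the rank condition and the equality of indices in Section 5.4. These let one untyped interpretation support open terms, sized (co)inductive families, and singleton elimination.

## 7 Perspectives

Implicit sized typing for CIC normalizes. Typed reduction, an irrelevance judgement, and explicit size applications were requirements of a particular model. In ours, the side condition that a recursion variable is absent from the body already does their work.

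The theorem does not cover all of Coq. We have not treated universe polymorphism, definitional proof irrelevance, or the extended guard condition. Outside Prop, nesting is restricted to parameters that are types, so we do not claim normalization for every signature of CIC^. Consistency is proved without additional axioms. Finally, the cost of size inference measured by CLB remains a separate obstacle to adoption.

## Appendix A: Interpretation of (Co)Inductive Definitions

We prove Theorem 5.6 by induction on the signature, together with the following bound.

- (A5) If $U_I\ne\mathsf{Prop}$, then each tuple $\vec q$ of values for the non-$\oplus$ parameters has an ordinal $\theta_I(\vec q)<\kappa_{U_I}$ with this property. Suppose $\vec w\in\mathrm{Arg}_I$ has those parameters, and $\theta\ge\theta_I(\vec q)$ is a limit that bounds the ranks of the candidates denoted by its $\oplus$ parameters. Then $\mathrm{rk}\,R_I^\alpha(\vec w)\le\theta$.

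Consider the next block. Lemma 5.7 and Theorem 5.8 apply to the judgements in (W1)–(W3), since these involve only earlier blocks. In particular, each $\Delta_p\Delta_I$ is defined. By (M1), conclusions about candidates and telescopes extend from parameters in $[\![\Delta_p]\!]$ to all parameters above them. We use this without further comment.

### A.1 Choosing the Bounds

Fix the derivations of strictness in (W3). We form a directed graph with ordinal weights, which are 0 unless specified. Its nodes are:

- pairs $(J,\vec q)$, where $J$ is in this or an earlier block, $U_J\ne\mathsf{Prop}$, and $\vec q$ gives values to its non-$\oplus$ parameters;
- pairs $(S,\xi)$, where $S$ is an occurrence of a $U$-strict type in those derivations;
- pairs $(\Delta,\xi)$, where $\Delta$ is a suffix of some $\Delta_c$ with $U=U_{I_c}\ne\mathsf{Prop}$.

In the last two kinds, $\xi$ gives values to the inert variables in scope. The weights and edges are as follows.

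1. For an earlier $J$, the node $(J,\vec q)$ is a leaf of weight $\theta_J(\vec q)$. For $J$ in this block, it points to $(\Delta_c,\vec q)$ for each constructor $c$ of $J$.
2. In case (a), $(S,\xi)$ is a leaf. In case (b), it is a leaf of weight $\mathrm{rk}\,\mathcal T(S)_\xi$.
3. In case (c), it has weight $\theta_0=\mathrm{rk}\,\mathcal T(T)_\xi$. It points to $(S_1,\xi[y:=v{\restriction}\theta_0])$ for every $v\in\mathcal T(T)_\xi$.
4. In case (d), it points to $(J,\vec q)$, where $\vec q$ evaluates its non-$\oplus$ parameters at $\xi$. It also points to $(b,\xi)$ for each of its $\oplus$ parameters $b$.
5. The node $((y:T)\Delta,\xi)$ is treated as in item 3 if $T$ is inert, with $\Delta$ in place of $S_1$. Otherwise it points to $(T,\xi)$ and $(\Delta,\xi)$. The empty telescope is a leaf.

If a candidate mentioned at a node is undefined or has rank at least $\kappa_U$, we make that node a leaf of weight 0. By soundness, this exception never applies when $\xi$ comes from a valuation satisfying the environment.

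Let $I$ be in this block, with $U_I\ne\mathsf{Prop}$. Universes never increase along edges. Every node reachable from $(I,\vec q)$ therefore has weight below $\kappa_{U_I}$ and fewer than $\kappa_{U_I}$ successors. Since $\kappa_{U_I}$ is regular and uncountable, fewer than $\kappa_{U_I}$ nodes are reachable.

Let $\theta_I(\vec q)<\kappa_{U_I}$ be the least ordinal strictly above $\omega$ and all their weights. If $(J,\vec q')$ is reachable from $(I,\vec q)$, then $\theta_J(\vec q')\le\theta_I(\vec q)$.

### A.2 The Operator

Let $\mathcal L_I$ be the set of flat families of candidates on $\mathrm{Arg}_I$ that satisfy (A2), and that satisfy (A5) with the bounds just chosen or, when $U_I=\mathsf{Prop}$, have rank 0.

It contains the constant families $\mathcal B$ and $\mathcal N$ and is closed under nonempty pointwise unions and intersections. Hence it is a complete lattice, as is $\mathcal L=\prod_I\mathcal L_I$. By (W3), all ranks in $\mathcal L_I$ are below $\kappa_{U_I}$.

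For $R\in\mathcal L$, let $\mathbf I(R_I)$ be the iterated Lam of the map equal to $\mathrm{code}\,R_I(\vec w)$ on $\mathrm{Arg}_I$ and to $\emptyset$ elsewhere. This map is monotone by flatness and continuous by (M2). The valuation $\gamma_R:X_I\mapsto(I,\mathbf I(R_I))$ satisfies $\Gamma_X$.

Define $\Phi_I(R)(\vec p,\vec a)$ by the right-hand side of (A4), with $[\![\Delta_c]\!]_{\gamma_R,\vec p}$ in place of $[\![\Delta_c^\alpha]\!]_{\vec p}$.

**Lemma A.1.** *$\Phi$ is a monotone map from $\mathcal L$ to $\mathcal L$.*

**Proof.** By (W1) and soundness, $\Delta_c$ is defined at $(\gamma_R,\vec p)$, and its result indices lie in $\mathrm{Idx}_I(\vec p)$. Conditions (C1)–(C3) follow from the definition and Lemma 3.2. Condition (C4) and flatness follow from (M1) and (M2), because enlarging parameters or arguments enlarges the result indices and so preserves their $\sim$-class.

*Monotonicity and (A2).* Let $R\subseteq R'$, and let $(\vec p,\vec a)\preceq(\vec p',\vec a')$ in $\mathrm{Arg}_I$. Give the unprimed variables of (W2) the values $(\gamma_R,\vec p)$, and the primed ones the values $(\gamma_{R'},\vec p')$. This valuation validates $H$, since $R$ satisfies (A2) and $R\subseteq R'$.

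Applying Lemma 5.7 along the telescopes gives

$$[\![\Delta_c]\!]_{\gamma_R,\vec p}\subseteq[\![\Delta_c]\!]_{\gamma_{R'},\vec p'},\qquad\mathrm{Idx}_I(\vec p)\subseteq\mathrm{Idx}_I(\vec p').$$

The two values of $\vec t_c$ are related by $\sqsubseteq$ in both directions, as are $\vec a$ and $\vec a'$. Hence $\Phi_I(R)(\vec p,\vec a)\subseteq\Phi_I(R')(\vec p',\vec a')$.

*Ranks.* If $U_I=\mathsf{Prop}$, the definition ignores $d$, so the rank is 0. Otherwise fix $(\vec p,\vec a)$, $\vec q$, and $\theta$ as in (A5).

Consider a node $(S,\xi)$ reached from $(I,\vec q)$ without passing through another type name. Take a valuation extending $\gamma_R$, $\vec p$, and $\xi$, which gives the variables bound after the parameters values in their types, and at which $\mathcal T(S)$ is defined. We claim that $\mathrm{rk}\,\mathcal T(S)\le\theta$, by induction on strictness.

- In case (a), use soundness or the choice of $\theta$.
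- In case (b), the rank is the weight of the node.
- In case (c), each fibre equals the fibre at a truncated argument, which has rank at most $\theta$ by induction. The domain has rank below $\theta$, so Lemma 5.3 applies.
- In case (d), the arguments lie in $\mathrm{Arg}_J$. The $\oplus$ parameters therefore denote candidates, and these have rank at most $\theta$ by induction. The other parameters $\vec q'$ satisfy $\theta_J(\vec q')\le\theta$. Apply (A5) for $R_J$, or for the earlier family $R_J^\Omega$.

Now let $\vec v\in[\![\Delta_c]\!]_{\gamma_R,\vec p}$. Truncating each inert entry at the rank of its type leaves all candidates unchanged, by (M2), and follows a path in the graph. The inert entries have rank at most $\theta$ by their weights, and the others do by the claim. Thus $\vec v{\restriction}\theta\in[\![\Delta_c]\!]_{\gamma_R,\vec p}$.

Suppose $\vec v$ witnesses $(t,d)\in\Phi_I(R)(\vec p,\vec a)$, and put $v_l'=(u_l,\pi_l(d{\restriction}\theta))$. Lemma 5.1(4) gives $\vec v{\restriction}\theta\sqsubseteq\vec v'\sqsubseteq\vec v$. So $\vec v'$ lies in the telescope and its result indices have the same $\sim$-class. It witnesses $(t,d{\restriction}\theta)\in\Phi_I(R)(\vec p,\vec a)$. The neutral alternative ignores $d$, so (C5) and (A5) hold. ∎

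### A.3 The Stages

Suppose the block is inductive. Let $R^\infty$ be the least fixed point of $\Phi$, and define a monotone map on $\mathcal L_I$ by

$$\Psi_I(Y)=\Phi_I(R^\infty[I:=Y]).$$

Then $R_I^\infty$ is a fixed point of $\Psi_I$. If $Y\subseteq R_I^\infty$ is the least one, then $R^\infty[I:=Y]$ is a prefixed point of $\Phi$, so $Y=R_I^\infty$.

Let $R_I^\alpha$ be the $\alpha$th iterate of $\Psi_I$ from $\mathcal B$, taking unions at limits. For a coinductive block, dualize: use greatest fixed points, start from $\mathcal N$, and take intersections. In both cases the choice of $\Omega$ gives $R_I^\Omega=R_I^\infty$. Therefore

$$R_I^{\hat\alpha}=\Psi_I(R_I^\alpha)\qquad\text{for all }\alpha\le\Omega.$$

Put $\mathbf I^\alpha=\mathbf I(R_I^\alpha)$. Properties (A0), (A2), (A3), and (A5) hold by construction. By Lemma 5.4(2), for a constructor $c$ of $I$, the telescope $\Delta_c^\alpha$ has the meaning of $\Delta_c$ at the family $R^\infty[I:=R_I^\alpha]$. Soundness for the earlier blocks then gives (A1), and the displayed equation is (A4). This proves Theorem 5.6. ∎

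## Appendix B: Translation of CIC^∗

We prove Theorem 4.4 by unfolding definitions. Relative to the environments, define $e^\flat$ homomorphically, dropping position annotations, with two exceptions. If $x$ is defined as $e_1$, then $(x^\rho)^\flat=\rho(e_1^\flat)$, erased when it occurs inside an annotation. For let expressions, with $y$ and $z$ fresh,

$$(\mathsf{let}\ x:t:=e_1\ \mathsf{in}\ e_2)^\flat=(\lambda y{:}|A|.\,e_2^\flat)\ \mathsf{Prop},\qquad A=(\lambda z{:}|t^\flat|.\,\mathsf{Type}_1)\ e_1^\flat.$$

Here $e_2$ is translated with the definition of $x$ in scope. The annotation retains the reductions of $t$ and $e_1$ but none of their sizes.

The environment $\Gamma^\flat$ lists the translated global and local assumptions. By (R1), translation commutes with substitution. A size variable of $e^\flat$ is free in $e$ or in the environments.

**Lemma B.1 (Simulation).** *A β, ζ, ι, μ, or ν step translates to at least one step. A δ or Δ step leaves the translation unchanged, and no infinite sequence consists only of δ and Δ steps.*

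**Proof.** A ζ step becomes the β step on $y$. Each of the other four kinds becomes the same step, repeated in every unfolded copy if it occurs inside a definition. The annotation $|A|$ ensures that at least one copy exists.

The δ and Δ steps perform unfoldings that the translation has already made. For their termination, give a defined variable weight one more than that of its definition. Give every other term weight one more than the sum of the weights of its immediate subterms. Definitions are not recursive, so this is well defined, and each δ or Δ step decreases it. ∎

It follows that convertible terms of CIC^∗ have convertible translations.

**Lemma B.2 (Subtyping and positivity).** *If $t\le u$ in CIC^∗, then $t^\flat\,\vec a\le u^\flat\,\vec a$ in CIC^+ for every list $\vec a$. Translation also preserves positivity and negativity of variables that are not free in the environments.*

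**Proof.** Induct on the subtyping derivation. Conversion becomes (refl), and transitivity is Lemma 3.3. The rules for universes, products, and type names become (cumul), (prod), and (head) when the number of arguments is right, and (junk) otherwise. For the application rule, prepend its argument to $\vec a$ and use conversion.

For positivity and negativity, induct on their derivations. The rules for absent variables, conversion, products, and type names become (refl), conversion, (prod), and (head) or (junk), respectively. ∎

**Lemma B.3 (Typing).** *If $\Gamma_G,\Gamma\vdash e:t$ in CIC^∗, then $\Gamma^\flat\vdash e^\flat:t^\flat$.*

**Proof.** First, CIC^+ admits weakening to any well-formed larger environment, by induction on derivation height. In (fix) and (cofix), we first swap the recursion variables with fresh ones throughout the premises. This changes neither the environment nor the bodies, and the final size substitution recovers the same conclusion.

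Now induct simultaneously on typing and well-formedness in CIC^∗. The rules for a defined variable or constant $x^\rho$ have a premise typing $\rho e_1:\rho t$ in the environment before its definition. Its translation, weakened to $\Gamma^\flat$, is the required judgement.

For a let expression, the premises and (R4) give $A:\mathsf{Type}_2$. Since $A\approx\mathsf{Type}_1$, we have $\mathsf{Prop}:A$. Weaken the translated judgement $e_2^\flat:u^\flat$ by $(y:A)$, then apply (lam) and (app). The resulting type is $u^\flat=(u[x:=e_1])^\flat$.

Every other rule becomes an instance of its counterpart in Section 3.4, using Lemmas B.1 and B.2. Convention (R2) supplies freshness for (fix) and (cofix). ∎

**Proof of Theorem 4.4.** By Lemmas B.1 and B.3, an infinite reduction of a well-typed CIC^∗ term would give an infinite reduction of a well-typed CIC^+ term, contradicting Theorem 4.1. A closed proof of $\Pi p{:}\mathsf{Prop}.\,p$ would translate to one in CIC^+, contradicting Theorem 4.2. ∎
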